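# Which biased regressions shrink in the signal-to-noise directions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Druilhet and Mom proved that ridge regression (RR) and partial least squares regression (PLSR) shrink the least squares estimator in the directions of the signal-to-noise ratio (SNR) algorithm. For any full-rank design, we determine all the linear estimators that do so for every response. They form an explicit parallelotope, and those whose factors are also nonincreasing from one direction to the next form a simplex. Both results come from a totally nonnegative stochastic matrix that relates the SNR factors to a sequence free of the response. We also characterize the spectral filters that shrink on every design. For RR, we prove the monotonicity conjecture of Druilhet and Mom, with bounds that are sharp on each design, and we find all the possible sequences of factors. For principal component regression (PCR), we show that, for almost every response, the factors change sign at least as many times as there are discarded eigenspaces, provided one is kept.

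*Key words:* Biased regression, shrinkage factors, signal-to-noise ratio, ridge regression, partial least squares, total positivity.
*MSC:* 62J05, 62J07, 15B48.

## 1 Introduction

A biased estimator can be compared with ordinary least squares (OLS) one direction at a time, through the ratio of their coordinates. Frank and Friedman (1993) studied these shrinkage factors in the principal directions, where those of RR and PCR lie in $[0,1]$ and those of PLSR need not. Druilhet and Mom (2008) showed that only multiples of the OLS estimator can shrink in every direction. They then turned to the SNR directions, which depend on the response, and proved that PLSR and RR shrink there (their Propositions 5 and 7). They conjectured that the RR factors decrease from each SNR direction to the next. Their examples also suggested that this decrease is slower than for PLSR, and that PCR is erratic.

In this paper, we replace the result on RR by a necessary and sufficient condition covering all linear estimators. The design is assumed to have full rank. Let $\lambda_1>\dots>\lambda_m$ be the distinct eigenvalues of $X'X$, and run gradient descent from $0$ with step sizes $1/\lambda_1,\dots,1/\lambda_m$. A linear estimator shrinks in the SNR directions for every response if and only if it is a sum of these $m$ steps with coefficients in $[0,1]$. Its factors are moreover nonincreasing if and only if it is a convex combination of the iterates (Theorem 3). Section 2 also gives the exact extreme factors of any fixed spectral filter, and the filters that shrink on all designs. Section 3 proves a sharp form of the conjecture and accounts for the two numerical observations.

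Several earlier works are close to ours. The RR factors reappear as "Lanczos filters" in Gerth and Soodhalter (2025), who study their decay. Signs of Lanczos coordinates were used by Druskin (2008) for the exponential and by Frommer (2009) for Stieltjes functions. Micchelli and Willoughby (1979) related the entrywise nonnegativity of matrix functions to divided differences and complete monotonicity. The nonnegativity of the entries of our matrix $P$, and hence the sufficiency of coefficients in $[0,1]$, can be derived from their Theorem 3.2. Up to scaling and transposition, $P$ is the analogue of the link built from that theorem by Fill (2009) for birth-and-death chains. Here we control all the minors of $P$ and prove converses. Finally, Lemma 1 is a form of Heine's formula (Szegő, 1975). Such formulae were applied to the principal factors of PLSR by Blazère, Gamboa and Loubes (2014) and by Foschi (2025), whose extreme PLSR filters include those of our gradient iterates.

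## 2 Shrinkage structure of linear estimators

Consider the model $y=X\beta+\varepsilon$, where $X$ is an $(n,p)$ matrix of rank $p$ and the errors have variance $\sigma^2$. Put $S=X'X$, $s=X'y$ and $\widehat\beta^{\rm OLS}=S^{-1}s$. Shrinkage factors are only considered when $s\ne0$.

Let $E_i$ be the spectral projector of $S$ for $\lambda_i$, and let $\mu_i=\|E_is\|^2$. We write $d$ for the number of positive $\mu_i$, and call $y$ *generic* if $d=m$. Generic responses form an open set of full Lebesgue measure. As $y$ varies, $(\mu_1,\dots,\mu_m)$ takes all nonnegative values.

### 2.1 SNR directions and filters

Let $K_q={\rm span}(s,Ss,\dots,S^{q-1}s)$. It has dimension $q$ for $q\le d$, and $K_d={\rm span}(E_1s,\dots,E_ms)$. The estimator $\widehat\beta_q^{\rm PLS}$ minimizes $\|y-X\beta\|$ over $K_q$ (Helland, 1988), with $\widehat\beta_0^{\rm PLS}=0$. By Druilhet and Mom (2006), the first $d$ SNR directions are
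$$w_q=s-S\widehat\beta^{\rm PLS}_{q-1},\qquad q=1,\dots,d .$$
The vectors $w_1,\dots,w_q$ form an orthogonal basis of $K_q$. We put $w_{d+1}=0$ and $e_q=w_q'\widehat\beta^{\rm OLS}$. Since $S^{-1}w_u=\widehat\beta^{\rm OLS}-\widehat\beta^{\rm PLS}_{u-1}$, orthogonality gives
$$w_q'S^{-1}w_u=e_{\max(q,u)}. \tag{1}$$
Thus $e_q/\sigma^2$ is the squared SNR in the direction $w_q$. Also $e_q-e_{q+1}=(w_q-w_{q+1})'S^{-1}(w_q-w_{q+1})$, so that $e_1>\dots>e_d>0$.

The *SNR factors* of an estimator $\widehat\beta^*$ are
$$\alpha_q=w_q'\widehat\beta^*/e_q,\qquad q=1,\dots,d.$$
We say that $\widehat\beta^*$ *shrinks* at $y$ if $\widehat\beta^*\in K_d$ and all the $\alpha_q$ lie in $[0,1]$. The first condition excludes infinite factors in the remaining SNR directions, which span $K_d^\perp$. We say that $\widehat\beta^*$ *shrinks in order* at $y$ if, in addition, $\alpha_1\ge\dots\ge\alpha_d$.

A *filter* is a real function $f$ on the spectrum of $S$. It defines the estimator $\widehat\beta^f=f(S)\widehat\beta^{\rm OLS}$, with principal factors $f(\lambda_i)$ and SNR factors $\alpha_q(f)$. For nonempty $I\subset\{1,\dots,m\}$, let $g[I]$ be the divided difference of a function $g$ at the nodes $\lambda_i$, $i\in I$. Let $\Delta_I$ be the Vandermonde determinant of these nodes. We define
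$$\theta_I(f)=\sum_{i\in I}f(\lambda_i)\prod_{j\in I\setminus\{i\}}\frac{\lambda_j}{\lambda_j-\lambda_i}
=(-1)^{|I|-1}\Big(\prod_{i\in I}\lambda_i\Big)\,(f/\lambda)[I]. \tag{2}$$
This is the value at $0$ of the polynomial that interpolates $f$ at the nodes. In particular, $\theta_I(1)=1$.

**Lemma 1** *Let $\langle g,h\rangle=\sum_i\omega_ig(\lambda_i)h(\lambda_i)$, where the $\omega_i$ are nonnegative and at least $q$ of them are positive. Let $\pi\neq0$ be a polynomial of degree at most $q-1$, orthogonal to all polynomials of degree less than $q-1$. Then $\pi$ has degree $q-1$, its leading coefficient has the sign of the nonzero number $(-1)^{q-1}\langle\pi,1/\lambda\rangle$, and*
$$\frac{\langle\pi,f/\lambda\rangle}{\langle\pi,1/\lambda\rangle}=\frac{\sum_{|I|=q}c_I\,\theta_I(f)}{\sum_{|I|=q}c_I},\qquad c_I=\Delta_I^2\prod_{i\in I}\frac{\omega_i}{\lambda_i}.$$

PROOF. The form is positive definite on polynomials of degree at most $q-1$, so $\pi$ has degree exactly $q-1$. We may take $\pi$ monic. Consider the matrix of inner products of $(1,\lambda,\dots,\lambda^{q-2},\pi)$ with $(1,\lambda,\dots,\lambda^{q-2},g)$. Expanding its determinant along the last row, and then by the Cauchy–Binet formula, gives
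$$D\,\langle\pi,g\rangle=\sum_{|I|=q}\Delta_I^2\Big(\prod_{i\in I}\omega_i\Big)g[I].$$
Here $D>0$ is the Gram determinant of $1,\dots,\lambda^{q-2}$, with $D=1$ if $q=1$. Take $g=f/\lambda$, then $g=1/\lambda$, and use (2). ∎

Write $w_q=r_{q-1}(S)s$, where $r_{q-1}$ has degree at most $q-1$. Lemma 1 applies to $r_{q-1}$ with $\omega_i=\mu_i$, and $\langle r_{q-1},1/\lambda\rangle=e_q>0$. Hence the leading coefficient of $r_{q-1}$ has sign $(-1)^{q-1}$, and
$$\alpha_q(f)=\sum_{|I|=q}{\Pr}_q(I)\,\theta_I(f),\qquad {\Pr}_q(I)\propto\Delta_I^2\prod_{i\in I}\frac{\mu_i}{\lambda_i}, \tag{3}$$
where $\Pr_q$ is a probability on the subsets of size $q$.

Given a permutation $\psi$ of $\{1,\dots,m\}$, choose generic responses with $\mu_{\psi(i)}=t^i$. As $t\downarrow0$, $\Pr_q$ concentrates on one subset, and
$$\alpha_q(f)\longrightarrow\theta_{\{\psi(1),\dots,\psi(q)\}}(f),\qquad q=1,\dots,m. \tag{4}$$

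### 2.2 Geometrical structure of the SNR factors

Although (3) involves all subsets, the $m$ numbers
$$\theta_k(f)=\theta_{\{1,\dots,k\}}(f),\qquad k=1,\dots,m,$$
will be enough. To interpret them, define the gradient iterates
$$\widetilde\beta_0=0,\qquad\widetilde\beta_k=\widetilde\beta_{k-1}+\lambda_k^{-1}(s-S\widetilde\beta_{k-1}).$$
The filter of $\widetilde\beta_k$ is $1-R_k$, where $R_k(\lambda)=\prod_{j\le k}(1-\lambda/\lambda_j)$. In particular, $\widetilde\beta_m=\widehat\beta^{\rm OLS}$. The $k$th step has filter
$$b_k=R_{k-1}-R_k=\lambda R_{k-1}/\lambda_k .$$
On the spectrum, the $b_k$ are nonnegative and sum to $1$. They form a basis of the filters, since $b_k$ vanishes at $\lambda_1,\dots,\lambda_{k-1}$ but not at $\lambda_k$. Newton's interpolation formula for $f/\lambda$, together with (2), gives
$$f=\sum_{k=1}^m\theta_k(f)\,b_k,\qquad\widehat\beta^f=\sum_{k=1}^m\theta_k(f)\,(\widetilde\beta_k-\widetilde\beta_{k-1}). \tag{5}$$

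A matrix is *totally nonnegative* if all its minors are nonnegative.

**Theorem 2** *For every response with $s\neq0$, there is a totally nonnegative $(d,m)$ matrix $P$, whose rows sum to $1$, such that*
$$\alpha_q(f)=\sum_{k=1}^mP_{qk}\,\theta_k(f)\qquad\text{for all filters } f \text{ and all } q\le d.$$
*On each design, $P$ tends to the identity along a sequence of generic responses.*

The proof is in the appendix. Its main step identifies a rescaling of $P$ with the Cholesky factor of a totally nonnegative matrix. The identity holds response by response, so $f$ may depend on $y$. In particular, when $S$ has simple eigenvalues and $y$ is generic, it expresses the SNR factors of any estimator in terms of its principal factors.

We can now state the classification.

**Theorem 3** *Fix a full-rank design, and let $\widehat\beta^*=By$ for a $(p,n)$ matrix $B$ that does not depend on $y$. The following are equivalent:*

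*a) $\widehat\beta^*$ shrinks at every $y$ with $s\ne0$;*

*b) $\widehat\beta^*$ shrinks on a dense set of responses;*

*c) $\widehat\beta^*=\sum_{k=1}^m\theta_k(\widetilde\beta_k-\widetilde\beta_{k-1})$ for some constants $\theta_1,\dots,\theta_m\in[0,1]$.*

*The equivalence remains true if "shrinks" is replaced by "shrinks in order" and (c) is replaced by:*

*c′) $\widehat\beta^*$ is a convex combination, with constant weights, of $\widetilde\beta_0,\dots,\widetilde\beta_m$.*

PROOF. Theorem 2 and (5) give (c) ⇒ (a), and (a) ⇒ (b) is clear.

Assume (b). Expand both estimators in the orthogonal basis $(w_q)$, whose first vector is $s$. On the dense set we obtain
$$\|By\|\le\|\widehat\beta^{\rm OLS}\|,\qquad{\rm dist}(By,\mathbb Rs)\le{\rm dist}(\widehat\beta^{\rm OLS},\mathbb Rs).$$
By continuity, the first inequality holds for all $y$, and the second whenever $s\ne0$. By the first, $B$ vanishes on $\ker X'$, so $By=A\widehat\beta^{\rm OLS}$ for some matrix $A$. By the second, $Av\in\mathbb Rv$ for every eigenvector $v$ of $S$. Hence $A$ is scalar on each eigenspace, that is, $A=f(S)$.

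By (3), $\alpha_q(f)$ is continuous on the open set of generic responses, so it lies in $[0,1]$ throughout this set. The limit (4), with $\psi$ the identity, gives $\theta_k(f)\in[0,1]$. Now (5) gives (c).

We turn to the ordered version. With $\theta_0=1$ and $\theta_{m+1}=0$, the sum in (c) equals $\sum_{k=0}^m(\theta_k-\theta_{k+1})\widetilde\beta_k$. So (c′) means that (c) holds with $\theta_1\ge\dots\ge\theta_m$. The argument above shows that this is necessary. For sufficiency, put $F_q(k)=\sum_{j\le k}P_{qj}$. Since the rows of $P$ sum to $1$,
$$F_q(k)-F_{q+1}(k)=\sum_{j\le k<l}(P_{qj}P_{q+1,l}-P_{ql}P_{q+1,j})\ge0 .$$
Therefore $\alpha_q=\theta_m+\sum_{k<m}F_q(k)(\theta_k-\theta_{k+1})$ is nonincreasing in $q$. ∎

By (5), the estimators of Theorem 3 have $0\le f(\lambda_i)\le1$. So a linear estimator that always shrinks in the SNR directions also shrinks in the principal directions. PLSR shows that this fails without linearity.

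The next result describes every fixed filter, whether it shrinks or not. Zeros are ignored when counting sign changes.

**Proposition 4** *Fix the design and a filter $f$.*

*a) The infimum and supremum of $\alpha_q(f)$, over all $y$ and $q$, are $\min_k\theta_k(f)$ and $\max_k\theta_k(f)$.*

*b) For every $y$ and every real $c$, the sequence $(\alpha_q(f)-c)_q$ has at most as many sign changes as $(\theta_k(f)-c)_k$.*

*c) The closed convex hull of the vectors $(\alpha_q(f))_{q\le m}$, for generic $y$, is the convex hull of the $m!$ limit vectors in (4).*

PROOF. Part (a) is immediate from Theorem 2. So is (b), because a totally nonnegative matrix does not increase the number of sign changes of a vector (Pinkus, 2010, Chapter 3).

For (c), note that $\Pr_q$ is the determinantal probability measure of the subspace
$$H_q={\rm span}\big\{\big(\sqrt{\mu_i/\lambda_i}\,\lambda_i^j\big)_{i\le m}:0\le j<q\big\}.$$
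The determinantal measures of nested subspaces are stochastically ordered, so the two random sets can be coupled with one included in the other (Lyons, 2003, Section 6). Joining these couplings gives a random chain $I_1\subset\dots\subset I_m$, where $I_q$ has law $\Pr_q$. By (3), $(\alpha_q(f))_q$ is the expectation of $(\theta_{I_q}(f))_q$, which is always one of the vectors in (4). The reverse inclusion follows from (4). ∎

### 2.3 Filters that shrink on every design

A filter is usually specified on $(0,\infty)$ before the design is seen. For example, gradient flow stopped at time $t$ has filter $1-e^{-\lambda t}$.

**Theorem 5** *Fix $f:(0,\infty)\to\mathbb R$ and real numbers $a_-<a_+$, and consider all full-rank designs of all dimensions.*

*a) The SNR factors of $\widehat\beta^f$ always lie in $[a_-,a_+]$ if and only if*
$$f(\lambda)=\lambda\int_0^\infty e^{-\lambda t}\varphi(t)\,dt$$
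*for a measurable function $\varphi$ with values in $[a_-,a_+]$.*

*b) $\widehat\beta^f$ always shrinks in order if and only if $f(\lambda)=1-\mathbb Ee^{-\lambda\tau}$ for a random variable $\tau$ with values in $[0,\infty]$.*

PROOF. We use Bernstein's theorem in its difference form (Widder, 1941, Chapter IV). A real function $g$ on $(0,\infty)$ is the Laplace transform of a positive measure on $[0,\infty)$ if and only if, for every $k\geq0$, all the divided differences of order $k$ of $(-1)^kg$ are nonnegative.

Every finite set of positive numbers is the spectrum of some design. By Proposition 4(a), the bound in (a) therefore holds if and only if the quantity (2) lies in $[a_-,a_+]$ for every finite set of nodes. This means that $(f-a_-)/\lambda$ and $(a_+-f)/\lambda$ are both Laplace transforms of positive measures. By uniqueness of the transform, the two measures add up to $(a_+-a_-)\,dt$. The first thus has a density $\varphi-a_-$ with values in $[0,a_+-a_-]$. Conversely, such a $\varphi$ provides the two measures.

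For (b), Newton's formula for $f$ gives, with $\theta_0=1$,
$$\theta_k(f)-\theta_{k+1}(f)=(-1)^k\lambda_1\cdots\lambda_k\,(1-f)[\{1,\dots,k+1\}],\qquad0\le k<m. \tag{6}$$
If $\widehat\beta^f$ always shrinks in order, these differences are nonnegative by Theorem 3. So $1-f$ is the Laplace transform of a positive measure. Its mass is at most $1$ because $f\ge0$, and we put the missing mass at $\infty$. Conversely, if $f=1-\mathbb Ee^{-\lambda\tau}$, then (a) applies with $\varphi(t)=\Pr(\tau>t)\in[0,1]$. The differences (6) are nonnegative, and Theorem 3 concludes the proof. ∎

The estimators in (b) are exactly the averages of the gradient flow path. RR corresponds to an exponential $\tau$, a known representation (see, e.g., Jolakoski, 2026). By (a), a filter whose SNR factors are bounded over all designs is analytic. So any nonzero filter that vanishes on an interval has unbounded factors, however smooth its cutoff.

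## 3 Shrinkage factors of the usual regressions

### 3.1 Shrinkage factors for RR

Fix $\gamma>0$. In this subsection, $\alpha_q$ denotes the SNR factors of $\widehat\beta^{\rm RR}_\gamma=(S+\gamma I)^{-1}s$. We put $\alpha_0=1$ and $f_i=\lambda_i/(\lambda_i+\gamma)$. The divided difference of $1/(\lambda+\gamma)$ on $I$ is $(-1)^{|I|-1}\prod_{i\in I}(\lambda_i+\gamma)^{-1}$. So (3) becomes
$$\alpha_q=\sum_{|I|=q}{\Pr}_q(I)\prod_{i\in I}f_i . \tag{7}$$
Thus $\alpha_q$ lies in $(0,1)$ and decreases with $\gamma$, which is what Druilhet and Mom (2008) establish in their appendix. Their conjecture is contained in the case $k=1$ of the following theorem.

**Theorem 6** *For every subset $J$ of $\{1,\dots,d\}$ with $k\ge1$ elements,*
$$f_{m-k+1}\cdots f_m\ \le\ \prod_{q\in J}\frac{\alpha_q}{\alpha_{q-1}}\ \le\ f_1\cdots f_k .$$
*In particular, $1>\alpha_1>\dots>\alpha_d>0$. For each design and each $J$, the two bounds are the infimum and the supremum over generic responses.*

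PROOF. Keep only the $d$ indices $i$ with $\mu_i>0$. Let $Q$ be the orthogonal matrix obtained by Gram–Schmidt from the columns $(\sqrt{\mu_i/\lambda_i}\,\lambda_i^j)_i$, $j=0,\dots,d-1$. The squared minor of its first $q$ columns on the rows $I$ is $\Pr_q(I)$. By (7) and the Cauchy–Binet formula, $\alpha_q$ is the $q$th leading principal minor of $M=Q'\,{\rm diag}(f_i)\,Q$.

Let $M=U'U$ be the Cholesky factorization. The triangular matrix $U$ has eigenvalues $(\alpha_q/\alpha_{q-1})^{1/2}$ and singular values $f_i^{1/2}$. By Weyl (1949), the product of the moduli of any $k$ eigenvalues of a matrix is at most the product of its $k$ largest singular values. Applying this to $U$ and $U^{-1}$ gives the bounds, since restoring the omitted indices can only widen them.

Along the responses in (4), $\alpha_q/\alpha_{q-1}\to f_{\psi(q)}$. As $\psi$ is arbitrary, both bounds are sharp. ∎

When the design is free, we can say exactly which RR factors are compatible with given SNRs. They are the values of a positive, decreasing, strictly convex function of the inverse squared SNR, equal to $1$ at the origin.

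**Proposition 7** *Fix $\gamma>0$, numbers $e_1>\dots>e_d>0$ and real numbers $a_1,\dots,a_d$. Put $x_0=0$, $a_0=1$ and*
$$x_q=\frac1{e_q},\qquad c_q=\frac{a_{q-1}-a_q}{x_q-x_{q-1}},\qquad q=1,\dots,d.$$
*There is a data set with these values of $d,e_1,\dots,e_d$ and with RR factors $a_1,\dots,a_d$ if and only if*
$$c_1>\dots>c_d>0\quad\text{and}\quad a_d>0 .$$

PROOF. For a given data set, put $h_u=\|w_u\|^2$. Then $\widehat\beta^{\rm RR}_\gamma=\sum_ue_u\alpha_uw_u/h_u$ is the unique solution of $\beta+\gamma S^{-1}\beta=\widehat\beta^{\rm OLS}$. Multiply this equation by $w_q'/e_q$. By (1) and the identity $e_{\max(q,u)}=e_qe_u\min(x_q,x_u)$, it is equivalent to
$$1-\alpha_q=\sum_{u=1}^d\min(x_q,x_u)\,t_u\quad(q\le d),\qquad t_u=\frac{\gamma e_u^2\alpha_u}{h_u}. \tag{8}$$
If $a_q=\alpha_q$ for all $q$, taking differences gives $c_q=\sum_{u\ge q}t_u$. Necessity follows because every $\alpha_u$ is positive.

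Conversely, put $c_{d+1}=0$, $t_u=c_u-c_{u+1}>0$ and $h_u=\gamma e_u^2a_u/t_u>0$. Choose an orthogonal basis $(w_u)$ of $\mathbb R^d$ with $\|w_u\|^2=h_u$, and put $s=w_1$, $w_{d+1}=0$ and $e_{d+1}=0$. Equation (1) defines a positive definite matrix $S$, because
$$\sum_{q,u}e_{\max(q,u)}z_qz_u=\sum_{k=1}^d(e_k-e_{k+1})(z_1+\dots+z_k)^2 .$$
Take any $X$ with $X'X=S$, and let $y=XS^{-1}s$.

By (1), $v_u=S^{-1}(w_1-w_{u+1})$ is orthogonal to $w_q$ for $q>u$. So $v_u\in{\rm span}(w_1,\dots,w_u)$, and $s-Sv_u=w_{u+1}$. By induction this span is $K_u$, and the normal equations give $v_u=\widehat\beta^{\rm PLS}_u$. Hence the $w_q$ are the SNR directions of these data, with the prescribed $e_q$. Finally, $(a_q)$ solves (8) by construction, so it is the sequence of RR factors. ∎

Every sequence $1>a_1>\dots>a_d>0$ therefore occurs for some data set: take $x_q-x_{q-1}=q(a_{q-1}-a_q)$, so that $c_q=1/q$.

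Monotonicity also yields a further nonlinear shrinking estimator. Between OLS and PLSR, one-factor continuum regression is the regression on a component $X\widehat\beta^{\rm RR}_\gamma$ (Sundberg, 1993).

**Corollary 8** *For any $\gamma>0$, possibly depending on the data, the regression on the single component $X\widehat\beta_\gamma^{\rm RR}$ shrinks in order.*

PROOF. With $v=\widehat\beta^{\rm RR}_\gamma$, the estimator is $(s'v/v'Sv)\,v$, a positive multiple of $v$. Its factors are positive and decreasing by Theorem 6. The first one equals $(s'v)^2/(v'Sv\cdot s'S^{-1}s)$, which is at most $1$ by the Cauchy–Schwarz inequality. ∎

### 3.2 Comparison with PLSR

By (1), the $q$th SNR factor of $\widehat\beta^{\rm PLS}_u=S^{-1}(w_1-w_{u+1})$ is
$$\alpha_{q,u}^{\rm PLS}=\max(0,\,1-e_{u+1}/e_q),$$
as found by Druilhet and Mom (2008). We show that this sequence crosses that of any estimator of Theorem 3 at most once, and from above.

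**Proposition 9** *Let $f$ satisfy $\theta_j(f)\in[0,1]$ for all $j$, and let $1\le u<d$. There is $k\in\{0,\dots,u\}$ such that*
$$\alpha^{\rm PLS}_{q,u}>\alpha_q(f)\ \text{ for } q\le k,\qquad\alpha^{\rm PLS}_{q,u}\le\alpha_q(f)\ \text{ for } q>k .$$
*If $\widehat\beta^f=\widehat\beta^{\rm RR}_\gamma$ and $\|\widehat\beta^{\rm RR}_\gamma\|=\|\widehat\beta^{\rm PLS}_u\|$, then $k\ge1$ and the second inequality is strict for $q>u$.*

PROOF. By (4) and Theorem 2, $\theta_I(1-f)\ge0$ for every $I$. For $q<d$, write $\widehat\beta^{\rm PLS}_q-\widehat\beta^{\rm PLS}_{q-1}=\pi(S)s$ with $\deg\pi\le q-1$. The vector $S\pi(S)s=w_q-w_{q+1}$ is nonzero and orthogonal to $K_{q-1}$. So Lemma 1 applies to $\pi$ with $\omega_i=\lambda_i\mu_i$. For the filter $1-f$, it gives
$$\frac{(w_q-w_{q+1})'(\widehat\beta^{\rm OLS}-\widehat\beta^f)}{e_q-e_{q+1}}\ge0 .$$
Thus $e_q(1-\alpha_q(f))$ is nonincreasing in $q$.

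For $q\le u$, the inequality $\alpha^{\rm PLS}_{q,u}>\alpha_q(f)$ is equivalent to $e_q(1-\alpha_q(f))>e_{u+1}$. It therefore holds on an initial segment of indices. For $q>u$ it fails, since $\alpha^{\rm PLS}_{q,u}=0$.

For RR, the factors are positive, which gives strictness for $q>u$. If $k$ were $0$, expanding in the basis $(w_q)$ would give $\|\widehat\beta^{\rm PLS}_u\|<\|\widehat\beta^{\rm RR}_\gamma\|$. ∎

Equality of norms is the calibration used in the examples of Druilhet and Mom (2008). In this sense, the slower decrease that they observed for RR holds for all data.

### 3.3 Shrinkage factors for PCR

For $1\le r<m$, consider PCR on the first $r$ eigenspaces. Its filter is $1$ at $\lambda_1,\dots,\lambda_r$ and $0$ at the other eigenvalues.

**Proposition 10** *a) For every generic response, the SNR factors of this estimator change sign at least $m-r$ times. In particular, one of them is negative.*

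*b) Among the estimators of Theorem 3 that agree with OLS on the first $r$ eigenspaces, $\widetilde\beta_r$ has the smallest factor in every principal direction and in each direction $w_1,\dots,w_d$.*

PROOF. In the basis $(w_q/\|w_q\|)$, the restriction of $S$ to $K_m$ is symmetric and tridiagonal. The leading coefficients of the $r_q$ alternate in sign. So, for $q<m$, we have $Sw_q\in c\,w_{q+1}+K_q$ with $c<0$, and the entries next to the diagonal are negative.

For such a matrix of order $m$, a nonzero combination of the eigenvectors of the $r$ largest eigenvalues has at least $m-r$ sign changes (Gantmacher and Krein, 2002, Chapter II). The PCR estimator $\sum_{i\le r}E_is/\lambda_i$ is such a combination, and its coordinates are $\alpha_qe_q/\|w_q\|$. This proves (a).

In (b), the constraint means that $\theta_1=\dots=\theta_r=1$. The filter then exceeds that of $\widetilde\beta_r$ by $\sum_{k>r}\theta_kb_k$. The result follows from $b_k(\lambda_i)\ge0$ and $\alpha_q(b_k)=P_{qk}\ge0$. ∎

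### 3.4 Examples

For $m=2$, put $\kappa=\lambda_2/\lambda_1$. By Theorem 3, a fixed filter shrinks for every response exactly when
$$0\le f(\lambda_1)\le1\quad\text{and}\quad0\le f(\lambda_2)-\kappa f(\lambda_1)\le1-\kappa .$$
In general, the map from $(\theta_k)$ to $(f(\lambda_i))$ is triangular, with diagonal entries $R_{k-1}(\lambda_k)$. Within the cube $[0,1]^m$ of principal factors, the shrinking filters thus occupy the volume $\prod_{j<k}(1-\lambda_k/\lambda_j)$.

Now take the design $\lambda_j=1/j$, $j=1,\dots,10$, of Frank and Friedman (1993). The volume is $\prod_{k\le10}k!/k^k\approx3\times10^{-17}$. For RR with $\gamma=1$, Theorem 6 gives the sharp bounds
$$\frac{(11-q)!}{11!}\le\alpha_q\le\frac1{(q+1)!}.$$
For PCR with eight components, (2) gives $\theta_1=\dots=\theta_8=1$ and
$$\theta_9=1-\frac{9^9}{9!}\approx-1066.6,\qquad\theta_{10}=1+\frac{10\cdot9^{10}-10^{10}}{10!}\approx6853.9 .$$
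These two numbers are the infimum and the supremum of its SNR factors. By (3), the supremum is attained at $q=10$ for every generic response.

Finally, the filter $\lambda^2/(\lambda^2+1)$ resembles that of RR, since it is smooth and increases from $0$ to $1$. However, it corresponds to $\varphi(t)=\cos t$ in Theorem 5. Over all designs and responses, its SNR factors have infimum $-1$ and supremum $1$.

## 4 Discussion

For a linear estimator, shrinking in the SNR directions amounts to $2m$ linear inequalities on a spectral filter, and it implies shrinking in the principal directions. RR behaves well in both systems because it is an average of the gradient flow path. Such averages are the only fixed filters that shrink in order on every design. PCR fails for almost every response once it discards some, but not all, of the eigenspaces, and the gradient iterate $\widetilde\beta_r$ is its smallest correction.

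These results concern shrinkage factors and do not rank the estimators by risk. The classification is restricted to linear estimators. For filters that depend on the response, Theorem 2 still gives a sufficient condition, but PLSR shows that it is no longer necessary.

## 5 Appendix

This appendix proves Theorem 2. We use three classical facts (Pinkus, 2010).

* Products and limits of totally nonnegative matrices are totally nonnegative.
* A Vandermonde matrix $(z_i^{k-1})$ with $0<z_1<\dots<z_m$ is totally nonnegative.
* If a nonsingular totally nonnegative matrix equals $LU$, where $L$ is lower triangular, $U$ is upper triangular and both have positive diagonals, then $L$ and $U$ are totally nonnegative (Cryer, 1973).

**Step 1: definition of $P$.** Put
$$P_{qk}=\alpha_q(b_k)=\frac{w_q'R_{k-1}(S)s}{e_q\lambda_k}.$$
The identity in the theorem follows from (5). The rows sum to $1$ because $\sum_kb_k=1$ on the spectrum. Since the $b_k$ form a basis, (5) also gives $\theta_q(b_k)=\delta_{qk}$. So $P$ tends to the identity along the responses in (4), with $\psi$ the identity permutation.

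**Step 2: the matrix $N=(R_{k-1}(\lambda_i))_{i,k\le m}$ is nonsingular and totally nonnegative.** This property of Newton bases is known (see Khiar et al., 2023), and we recall the short argument. Put $z_i=2\lambda_1-\lambda_i$, so that $0<z_1<\dots<z_m$. The matrix
$$L_{ik}=\prod_{j<k}(z_i-z_j)=\lambda_1\cdots\lambda_{k-1}\,N_{ik}$$
is lower triangular with a positive diagonal. Expanding the monomials in the monic basis $\prod_{j<k}(z-z_j)$ gives $(z_i^{k-1})=LU$, with $U$ unit upper triangular. Hence $L$ is totally nonnegative, and so is $N$.

**Step 3: generic responses.** Define the $(m,m)$ matrix
$$C_{qk}=w_q'R_{k-1}(S)s/\|w_q\| .$$
It is upper triangular, because $R_{k-1}(S)s\in K_k$. The polynomials $R_{q-1}$ and $r_{q-1}$ both have degree $q-1$ and a leading coefficient of sign $(-1)^{q-1}$. Thus $R_{q-1}(S)s\in c\,w_q+K_{q-1}$ with $c>0$, and $C_{qq}>0$.

The columns of $C$ are the coordinates of the vectors $R_{k-1}(S)s$ in an orthonormal basis of $K_m$. Therefore
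$$(C'C)_{kl}=\sum_i\mu_iR_{k-1}(\lambda_i)R_{l-1}(\lambda_i),\qquad\text{that is,}\qquad C'C=N'\,{\rm diag}(\mu_i)\,N .$$
By Step 2, this matrix is nonsingular and totally nonnegative. Cryer's theorem shows that $C$ is totally nonnegative. The same holds for
$$P={\rm diag}(\|w_q\|/e_q)\;C\;{\rm diag}(1/\lambda_k).$$

**Step 4: other responses.** Suppose that $1\le d<m$. For $q\le d$, the normalizing constant in (3) is positive, so $\alpha_q(b_k)$ is continuous in $(\mu_1,\dots,\mu_m)$ at the given response. Hence $P$ is a limit of the first $d$ rows of matrices covered by Step 3, and it is totally nonnegative. ∎

## References

Blazère, M., F. Gamboa and J.-M. Loubes (2014). A unified framework for the study of the PLS estimator's properties. arXiv:1411.0229.

Cryer, C. W. (1973). The LU-factorization of totally positive matrices. *Linear Algebra and its Applications 7*, 83–92.

Druilhet, P. and A. Mom (2006). PLS regression: a directional signal-to-noise ratio approach. *Journal of Multivariate Analysis 97*, 1313–1329.

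Druilhet, P. and A. Mom (2008). Shrinkage structure in biased regression. *Journal of Multivariate Analysis 99*, 232–244.

Druskin, V. (2008). On monotonicity of the Lanczos approximation to the matrix exponential. *Linear Algebra and its Applications 429*, 1679–1683.

Fill, J. A. (2009). The passage time distribution for a birth-and-death chain: strong stationary duality gives a first stochastic proof. *Journal of Theoretical Probability 22*, 543–557.

Foschi, P. (2025). The geometry of PLS shrinkages. arXiv:2510.14430.

Frank, I. E. and J. H. Friedman (1993). A statistical view of some chemometrics regression tools. *Technometrics 35*, 109–135.

Frommer, A. (2009). Monotone convergence of the Lanczos approximations to matrix functions of Hermitian matrices. *Electronic Transactions on Numerical Analysis 35*, 118–128.

Gantmacher, F. R. and M. G. Krein (2002). *Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems* (revised ed.). AMS Chelsea.

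Gerth, D. and K. M. Soodhalter (2025). Hybrid CG-Tikhonov is a filtration of the CG Lanczos vectors. arXiv:2505.24056.

Helland, I. S. (1988). On the structure of partial least squares regression. *Communications in Statistics – Simulation and Computation 17*, 581–607.

Jolakoski, P. (2026). Ridge regression from Poisson resetting: a renewal perspective on spectral regularization. arXiv:2605.30059.

Khiar, Y., E. Mainar, E. Royo-Amondarain and B. Rubio (2023). On the accurate computation of the Newton form of the Lagrange interpolant. arXiv:2312.14483.

Lyons, R. (2003). Determinantal probability measures. *Publications Mathématiques de l'IHÉS 98*, 167–212.

Micchelli, C. A. and R. A. Willoughby (1979). On functions which preserve the class of Stieltjes matrices. *Linear Algebra and its Applications 23*, 141–156.

Pinkus, A. (2010). *Totally Positive Matrices*. Cambridge University Press.

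Sundberg, R. (1993). Continuum regression and ridge regression. *Journal of the Royal Statistical Society, Series B 55*, 653–659.

Szegő, G. (1975). *Orthogonal Polynomials* (4th ed.). American Mathematical Society.

Weyl, H. (1949). Inequalities between the two kinds of eigenvalues of a linear transformation. *Proceedings of the National Academy of Sciences 35*, 408–411.

Widder, D. V. (1941). *The Laplace Transform*. Princeton University Press.
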